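# MINIMAX GENERALIZATION BOUNDS OF REGULARIZATION ALGORITHMS THROUGH THE PRODUCT OF ALGORITHMIC STABILITY AND HYPOTHESIS SPACE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Chang, Xu, Zou and Zhang bounded the excess risk of kernel regularization algorithms by a sum of a stability term and a complexity term. In this paper we prove a bound in which the stability constant is *multiplied* by a complexity factor that never exceeds one. The bound has absolute constants and holds for every bounded kernel and every non-negative Lipschitz loss. It needs neither bounded outputs nor clipping of the learned function. For polynomially decaying eigenvalues and a regularization error of order $\lambda^{r/(2-r)}$ with $r<1$, the resulting rates are polynomially faster than those given by the sharpest stability bounds and by the known localized bounds for the same algorithm. A matching lower bound, valid for all learning algorithms, shows that the rates are minimax optimal for the absolute loss, with no logarithmic gap. As applications, we treat support vector machines, regression with heavy-tailed noise and kernel logistic regression.

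*Keywords*: Learning rate; regularization algorithm; algorithmic stability; information gain; sample error; minimax lower bound.

AMS Subject Classification: 62G05, 62C20, 68Q32

## 1. Introduction

Regularized risk minimization in a reproducing kernel Hilbert space (RKHS) underlies support vector machines (SVMs), kernel quantile regression and kernel logistic regression. When the target function lies outside the RKHS, the norm of the learned function must grow with the sample size $m$, and the range of its loss may grow with it. Three approaches have been used to bound the excess risk in this situation. To compare them, suppose that the regularization error is of order $\lambda^{r/(2-r)}$ with $0<r\le1$, and that the kernel eigenvalues are $O(j^{-1/p})$ with $0<p<1$.

The first approach uses stability. Bousquet and Elisseeff [3] showed that, for convex Lipschitz losses, the algorithm is uniformly stable with a constant $\beta_m$ of order $1/(\lambda m)$. Their tail bounds were sharpened in Refs. 8, 4 and 10, and Nguyen-Cung and Nguyen [13] recently removed the last logarithmic factor. For kernel methods, a sample error of order $\beta_m\ln(1/\delta)$ was already obtained by Sridharan, Shalev-Shwartz and Srebro [16]. These results give the rate $m^{-r/2}$, however small the hypothesis space is.

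The second approach uses localized complexity [2, 12]. For SVMs with variance exponent $\theta$, Steinwart and Scovel [19] obtained exponents arbitrarily close to $r/(2-\theta+p\theta)$. Without a noise condition this is again $r/2$. Other fast rates for Lipschitz losses rely on curvature conditions on the risk [6, 9, 11].

The third approach changes the algorithm by clipping its output; see Steinwart and Christmann [18] and the recent extension in Ref. 14. It gives faster rates, but it requires a loss that can be clipped at a known level and is bounded after clipping.

Chang, Xu, Zou and Zhang [5] argued that stability, complexity and data quality should enter one bound together. Their main result (Theorem 4 in Ref. 5) adds $2\beta_m$ to a covering number bound, and the exponent derived from it is at most $r/(4-2r)$. A sum, however, is never smaller than its terms. We show that the three factors can be combined so that they strengthen each other. In its simplest form, our main theorem states that for every $0<n\le m$, with confidence $1-\delta$,
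$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le 2D(\lambda)+C\left\{\beta_m\,\frac{\Gamma(n)+\ln^2(1/\delta)}{n}+\mathcal E(f_\rho)\sqrt{\frac nm}\right\}.
$$
Here $D(\lambda)$ is the regularization error, and $\Gamma(n)\le n$ is a log-determinant measuring the complexity of the RKHS. For every Lipschitz loss, with no further noise condition, this raises the exponent from $r/2$ to
$$
\frac r2\cdot\frac{2-p}{1+r(1-p)} .
$$
Better data quality gives larger exponents, and we prove a matching minimax lower bound for the whole family. The main new tool is a bound on Rademacher averages localized in $L^1$, in which $\sqrt{\Gamma}$ takes the place usually occupied by the dimension.

Section 2 fixes the notation and collects the tools. Sections 3 and 4 treat the sample error and the regularization error. Section 5 contains the main theorem and its applications, Sec. 6 proves the lower bounds, and Sec. 7 concludes.

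## 2. Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### 2.1. *Notion and notations*

Let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$, with marginal $\rho_x$ on $\mathcal X$. Let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from $\rho$. We write $Pg=\int g\,d\rho$ and $P_mg=\frac1m\sum_i g(z_i)$. The expected and empirical risks of $f$ are
$$
\mathcal E(f)=\int\ell(y,f(x))\,d\rho,\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)).
$$
We make two standing assumptions.

(i) $\mathcal H$ is a separable RKHS with a measurable kernel $K$, and $0<\kappa:=\sup_x\sqrt{K(x,x)}<\infty$.

(ii) The loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ is measurable and $L$-Lipschitz in its second argument, $\mathcal E(0)<\infty$, and $\mathcal E$ has a minimizer $f_\rho$ among all measurable functions.

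Fix a non-empty set $\mathcal F\subset\mathcal H$, for example $\mathcal H$ itself or a ball as in Ref. 5. For $\lambda>0$, the regularization algorithm returns
$$
f_{\mathbf z}\in\arg\min_{f\in\mathcal F}\{\mathcal E_m(f)+\lambda\|f\|_K^2\}. \tag{2.1}
$$
We assume that a measurable minimizer exists, as it does for convex losses and closed convex $\mathcal F$. The regularization error and the excess loss are
$$
D(\lambda)=\inf_{f\in\mathcal F}\{\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|_K^2\},\qquad h_f(z)=\ell(y,f(x))-\ell(y,f_\rho(x)).
$$
Let $K_x=K(x,\cdot)$. We denote by $\mu_1\ge\mu_2\ge\cdots$ the eigenvalues of the operator $L_Kf=\int K_xf(x)\,d\rho_x$ on $L^2(\rho_x)$.

### 2.2. *Main tools*

We first define the three quantities that enter our bounds.

**Definition 1.** The *stability constant* of (2.1) is $\beta_m=L^2\kappa^2/(\lambda m)$.

For a convex loss and $\mathcal F=\mathcal H$, replacing one sample point changes the loss of $f_{\mathbf z}$ at any point by at most $\beta_m$ [3]. Our proofs use only the explicit value of $\beta_m$ and do not need convexity. They concern algorithm (2.1), and not arbitrary stable algorithms.

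**Definition 2.** For real $n>0$, the *complexity* of $\mathcal H$ at scale $n$ is
$$
\Gamma(n)=\sum_j\ln(1+n\mu_j/\kappa^2).
$$
Its empirical version is $\widehat\Gamma(n)=\ln\det\big(I+\frac{n}{m\kappa^2}(K(x_i,x_j))_{i,j}\big)$.

Up to a factor 2, $\widehat\Gamma$ is the information gain used for Gaussian processes [17].

**Definition 3.** Let $1\le q\le2$, $0\le\theta\le1$, $\theta<q$ and $V\ge0$. The data have *quality* $(q,\theta,V)$ if for every $f\in\mathcal H$ there is a measurable $u:\mathcal Z\to\mathbb R$ with
$$
P|h_f-u|\le Ph_f,\qquad P|u|^q\le V(Ph_f)^\theta ,
$$
where $0^0=1$.

For $q=2$ and $u=h_f$ this is the usual variance bound. The freedom to choose $u$ makes the condition much weaker.

**Lemma 1.** *The following statements hold.*

(a) *The data always have quality $(1,0,2\mathcal E(f_\rho))$.*

(b) *If $\ell(y,s)=\psi(y-s)$ with an $L$-Lipschitz $\psi$, the data have quality $(q,0,(4L)^qP|y-f_\rho(x)|^q)$ whenever this moment is finite.*

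(c) *Let $\mathcal Y=\{\pm1\}$ and $\pi(x)=\rho(y=1|x)$. For the hinge loss the quality is $(2,0,4)$. If $\rho_x\{|2\pi-1|\le s\}\le cs^\alpha$ for some $\alpha>0$ and all $s>0$, it is $(2,\frac\alpha{1+\alpha},2+4c)$.*

(d) *For the logistic loss $\ln(1+e^{-ys})$ with $0<\pi(x)<1$, the quality is $(2,1,e)$.*

**Proof.** Write $h=h_f$.

(a) Take $u=ch_+-h_-$ with $c\in[0,1]$ chosen so that $Pu=0$. This is possible because $Ph\ge0$. Then $P|h-u|=Ph$ and $P|u|=2Ph_-\le2\mathcal E(f_\rho)$.

(b) The minimality of $f_\rho$ gives $\mathrm E[h|x]\ge0$ almost surely. Hence $u=h-\mathrm E[h|x]$ satisfies $P|h-u|=Ph$. The function $k(x)=\psi(f_\rho(x)-f(x))-\psi(0)$ satisfies $|h-k|\le2L|y-f_\rho(x)|$. Since $u=(h-k)-\mathrm E[h-k|x]$, the moment bound follows.

(c) Take $f_\rho=\operatorname{sgn}(2\pi-1)$, let $\bar f$ be $f$ clipped to $[-1,1]$, and put $u=h_{\bar f}$. Then $u\le h$, $|u|=|\bar f-f_\rho|\le2$ and $Pu=P(|2\pi-1||u|)\ge0$. This proves the first claim. Under the noise condition, $Pu^2\le2Pu/s+4cs^\alpha$ for all $s>0$. Let $s\to(Pu)^{1/(1+\alpha)}$.

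(d) We use the classical identity $Pe^{-h}=1$ (see Ref. 22), which holds because $e^{-h}$ is a likelihood ratio. It gives $P\chi(h)=Ph$ for $\chi(s)=e^{-s}-1+s$. Take $u=\min\{h,1\}$. Then $0\le h-u\le\chi(h)$. Also $u^2\le e\chi(h)$, because $\chi(s)/s^2$ is decreasing, $\chi$ is increasing on $[1,\infty)$, and $\chi(1)=1/e$. □

**Lemma 2.** *We have $\mathrm E\widehat\Gamma(n)\le\Gamma(n)\le n$. If $\mu_j\le c\kappa^2j^{-1/p}$ with $0<p<1$, then $\Gamma(n)\le\frac{\pi}{\sin\pi p}(cn)^p$.*

**Proof.** Let $T=\frac1{m\kappa^2}\sum_iK_{x_i}\otimes K_{x_i}$. The operator $\mathrm ET$ has trace at most 1, and its non-zero eigenvalues are those of $L_K/\kappa^2$. This gives $\Gamma(n)\le n$. In an orthonormal eigenbasis $(e_j)$ of $\mathrm ET$, concavity of the logarithm gives
$$
\widehat\Gamma(n)=\sum_j\langle\ln(I+nT)e_j,e_j\rangle\le\sum_j\ln(1+n\langle Te_j,e_j\rangle).
$$
Jensen's inequality yields $\mathrm E\widehat\Gamma\le\Gamma$. The last claim follows from $\Gamma(n)\le\int_0^\infty\ln(1+cns^{-1/p})\,ds$. □

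**Remark 1.** Reference 5 assumes that the unit ball of $\mathcal H$ can be covered by $\exp\{(c/\epsilon)^{2p}\}$ balls of radius $\epsilon$ in the uniform norm. For $C^\infty$ kernels, $p$ can be taken arbitrarily small. This assumption implies $\mu_j=O(j^{-1/p})$. Indeed, the image of the unit ball in $L^2(\rho_x)$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$, which cannot be covered by fewer than $2^j$ balls of half that radius.

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be independent uniform signs, and let $I$ denote mutual information.

**Lemma 3.** (a) *For any random element $Y$ and any square-integrable $g=g(Y)\in\mathbb R^m$,*
$$
\mathrm E\sum_i\sigma_ig_i\le\Big(2I(\sigma;Y)\,\mathrm E\sum_ig_i^2\Big)^{1/2}.
$$
(b) *If $Y_1,\dots,Y_k$ are conditionally independent given $\sigma$, then $I(\sigma;Y_1,\dots,Y_k)\le\sum_jI(\sigma;Y_j)$.*

(c) *Let $w=w(\sigma)$ take values in a Euclidean space of dimension at most $d$, and let $G$ be an independent standard Gaussian vector in that space. Then, for $s>0$,*
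$$
I(\sigma;w+sG)\le\frac d2\ln\Big(1+\frac{\mathrm E\|w\|^2}{ds^2}\Big).
$$

**Proof.** Pinsker's inequality and the independence of the signs give
$$
\sum_i\mathrm E\big(\mathrm E[\sigma_i|Y]\big)^2\le2\sum_iI(\sigma_i;Y)\le2I(\sigma;Y).
$$
So (a) follows from the Cauchy–Schwarz inequality. Part (b) follows from the chain rule. Part (c) is the capacity bound for the Gaussian channel [7], together with the monotonicity of $d\mapsto d\ln(1+a/d)$. □

For a class $\mathcal G$ of functions on $\mathcal Z$, put $\mathrm{Rad}(\mathcal G)=\mathrm E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(z_i)$. All classes below are separable in the uniform norm, so their suprema are measurable. The next lemma consists of symmetrization with contraction, and of Talagrand's inequality (Theorem 2.1 in Ref. 2).

**Lemma 4.** [2] *Let the functions in $\mathcal G$ take values in $[-b,b]$.*

(a) *If $\chi$ is $c$-Lipschitz on $[-b,b]$, then $\mathrm E\sup_gP_m\chi(g)\le\sup_gP\chi(g)+2c\,\mathrm{Rad}(\mathcal G)$.*

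(b) *If $\sup_gPg^2\le v$ and $x>0$, then with probability at least $1-e^{-x}$,*
$$
\sup_g(P-P_m)g\le4\,\mathrm{Rad}(\mathcal G)+\sqrt{2vx/m}+3bx/m .
$$

## 3. Bounds of Sample Error

In this section we first bound Rademacher averages for a fixed sample, and then derive a deviation inequality that is uniform over the whole RKHS.

**Theorem 1.** *Let $v_1,\dots,v_m$ be vectors of norm at most 1 in a Hilbert space, and let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\frac1m\sum_iv_i\otimes v_i$. Let $n>0$ and $\widehat\Gamma=\sum_j\ln(1+n\hat\mu_j)$. Let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi_i(0)=0$, let $W$ be a non-empty set of vectors of norm at most $R$, and put*
$$
S_k=\sup_{w\in W}\frac1m\sum_i|\phi_i(\langle w,v_i\rangle)|^k,\qquad k=1,2 .
$$
*Then*
$$
\mathrm E\sup_{w\in W}\frac1{\sqrt m}\sum_i\sigma_i\phi_i(\langle w,v_i\rangle)\le C\min\Big\{R\,\widehat\Gamma^{1/2}S_1,\ \widehat\Gamma S_2\Big\}^{1/2}+CR\sqrt{\widehat\Gamma/n}. \tag{3.1}
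$$

**Proof.** The proof has five steps.

**Step 1. Chaining.** By projection, we may assume that the Hilbert space is the span of the $v_i$. It suffices to bound
$$
J=m^{-1/2}\,\mathrm E\sum_i\sigma_i\Phi_i,\qquad\Phi_i=\phi_i(\langle w,v_i\rangle),
$$
for an arbitrary map $\sigma\mapsto w\in W$. For a random vector $\xi\in\mathbb R^m$, write $\|\xi\|_2^2=\mathrm E\frac1m\sum_i\xi_i^2$.

Suppose that $Y_0,Y_1,\dots$ are conditionally independent given $\sigma$, that $I(\sigma;Y_k)\le C2^k$, and that $\psi^k\in\mathbb R^m$ is a function of $Y_k$. Then
$$
J\le C\|\Phi\|_2+C\sum_{k\ge0}2^{k/2}\|\psi^k-\Phi\|_2. \tag{3.2}
$$
Indeed, if the right-hand side is finite, then $\Phi=\sum_{k\ge0}(\psi^k-\psi^{k-1})$ in $\|\cdot\|_2$, where $\psi^{-1}=0$. The $k$th increment is a function of $(Y_{k-1},Y_k)$, with $Y_{-1}$ constant. By Lemma 3(a) and (b), it contributes at most $C2^{k/2}\|\psi^k-\psi^{k-1}\|_2$ to $J$. The triangle inequality gives (3.2).

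**Step 2. Noisy copies of $w$.** For $l\ge0$, let $E_l$ be the span of the eigenvectors with indices $2^l\le j<2^{l+1}$, and let $w_l$ be the projection of $w$ onto $E_l$. Put
$$
a_l^2=\mathrm E\|w_l\|^2,\qquad\bar\mu_l=\hat\mu_{2^l},\qquad\Lambda_l=\ln(1+n\bar\mu_l),\qquad b_l=a_l\sqrt{2^l\Lambda_l}.
$$
Blocks with $a_l=0$ are omitted. We have $\sum_la_l^2\le R^2$. The monotonicity of the eigenvalues and the Cauchy–Schwarz inequality give
$$
\sum_l2^l\Lambda_l\le2\widehat\Gamma,\qquad\sum_lb_l\le R\sqrt{2\widehat\Gamma}. \tag{3.3}
$$
Call block $l$ *heavy* if $n\bar\mu_l>1$, and *light* otherwise.

Let $c_j=8^{-j}$ for $j\ge0$ and $c_j=2^{3|j|/2}$ for $j<0$. Let $G_{kl}$ be standard Gaussian vectors in $E_l$, independent of each other and of $\sigma$. Define
$$
Y_{kl}=w_l+s_{kl}G_{kl},\qquad s_{kl}^2=2^{-l}a_l^2c_{k-l},\qquad Y_k=(Y_{kl})_l .
$$
By Lemma 3(b) and (c),
$$
I(\sigma;Y_k)\le2^{k-1}\sum_{j\in\mathbb Z}2^{-j}\ln(1+1/c_j)\le C2^k. \tag{3.4}
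$$
Set $w_{kl}=0$ if $l$ is light and $l>k$, and $w_{kl}=Y_{kl}$ otherwise. Then $w^k=\sum_lw_{kl}$ is a function of $Y_k$.

**Step 3. Splitting the error.** We split the error of $w^k$ into a uniformly small part and a part that is small in mean square. Put $\tau_{kl}=0$ for light $l$, and
$$
\tau_{kl}=s_{kl}\sqrt{2\Lambda_l+2\ln\max\{1,c_{k-l}\}}
$$
for heavy $l$. Let $\xi^{kl}_i=(|\langle w_{kl}-w_l,v_i\rangle|-\tau_{kl})_+$. We claim that
$$
\|\xi^{kl}\|_2^2\le a_l^2\min\{1,c_{k-l}\}\min\{\bar\mu_l,1/n\}. \tag{3.5}
$$

If $l$ is light and $l>k$, the claim follows from $\frac1m\sum_i\langle w_l,v_i\rangle^2\le\bar\mu_l\|w_l\|^2$.

In all other cases, $\langle w_{kl}-w_l,v_i\rangle$ is a centered Gaussian variable whose variance $\varsigma_i^2$ is at most $s_{kl}^2$, and
$$
\frac1m\sum_i\varsigma_i^2\le s_{kl}^22^l\bar\mu_l=a_l^2c_{k-l}\bar\mu_l .
$$
This proves (3.5) for light $l\le k$.

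For heavy $l$, we use that a standard normal variable $g$ satisfies $\mathrm E(|g|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. This follows from $e^{-(s+a)^2/2}\le e^{-a^2/2}e^{-s^2/2}$ for $s\ge0$. Hence
$$
\mathrm E(\xi_i^{kl})^2\le\frac{\varsigma_i^2}{(1+n\bar\mu_l)\max\{1,c_{k-l}\}},
$$
and averaging over $i$ proves (3.5).

Let $\xi^k=\sum_l\xi^{kl}$. Since $\min\{\bar\mu_l,1/n\}\le\Lambda_l/(n\ln2)$, inequalities (3.5) and (3.3) give
$$
\sum_k2^{k/2}\|\xi^k\|_2\le\frac C{\sqrt n}\sum_lb_l\sum_{j\in\mathbb Z}2^{j/2}\min\{1,c_j\}^{1/2}\le CR\sqrt{\widehat\Gamma/n}. \tag{3.6}
$$

Next we bound the thresholds. For heavy $l$ we have $\Lambda_l\ge\ln2$. Also $2^j\sqrt{c_j}\le2^{-|j|/4}$ for all $j$. Thus, with $j=k-l$ and an absolute constant $C_1$,
$$
2^k\tau_{kl}\le Cb_l\,2^j\sqrt{c_j(1+|j|)}\le C_1b_l2^{-|j|/8}.
$$
Define the deterministic numbers $\Delta_k=C_12^{-k}\sum_{l\text{ heavy}}b_l2^{-|k-l|/8}$. They satisfy
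$$
|\langle w^k-w,v_i\rangle|\le\Delta_k+\xi^k_i,\qquad\Delta_{k+1}\le2^{-7/8}\Delta_k,\qquad\sum_k2^k\Delta_k\le CR\,\widehat\Gamma^{1/2}. \tag{3.7}
$$

**Step 4. The bound with $S_1$.** Let $T_\Delta(s)=\operatorname{sgn}(s)(|s|-\Delta)_+$, and put
$$
\psi_i^k=T_{\Delta_k}\big(\phi_i(\langle w^k,v_i\rangle)\big).
$$
If $|s'-s|\le\Delta$, then $T_\Delta(s')$ lies between $0$ and $s$, and within $2\Delta$ of $s$. Since $T_\Delta$ and $\phi_i$ are 1-Lipschitz, (3.7) implies
$$
|\psi_i^k-\Phi_i|\le\min\{2\Delta_k,|\Phi_i|\}+\xi_i^k. \tag{3.8}
$$

If $n\hat\mu_1\le1$, all blocks are light and every $\Delta_k$ vanishes. Moreover $\|\Phi\|_2\le R\sqrt{\hat\mu_1}\le CR\sqrt{\widehat\Gamma/n}$. So (3.2), (3.6) and (3.8) give $J\le CR\sqrt{\widehat\Gamma/n}$, which proves the theorem in this case.

From now on let $n\hat\mu_1>1$, so that $\widehat\Gamma\ge\ln2$. The $\Delta_k$ are either all zero or all positive. In the latter case, their geometric decay gives, for every $s\ge0$,
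$$
\sum_k\frac{\min\{2\Delta_k,s\}^2}{\Delta_k}=\sum_{2\Delta_k\le s}4\Delta_k+\sum_{2\Delta_k>s}\frac{s^2}{\Delta_k}\le Cs .
$$
By the Cauchy–Schwarz inequality, in either case,
$$
\sum_k2^{k/2}\big\|\min\{2\Delta_k,|\Phi|\}\big\|_2\le\Big(\sum_k2^k\Delta_k\Big)^{1/2}(CS_1)^{1/2}\le C\big(R\,\widehat\Gamma^{1/2}S_1\big)^{1/2}.
$$
Also $|\Phi_i|\le R$ gives $\|\Phi\|_2^2\le RS_1\le CR\,\widehat\Gamma^{1/2}S_1$. Together with (3.2), (3.6) and (3.8), this proves the bound with $S_1$.

**Step 5. The bound with $S_2$.** Choose an integer $N\ge0$ with $\widehat\Gamma\le2^N\le2\widehat\Gamma$. For $k<N$, take $Y_k$ constant and $\psi^k=0$. These levels and the first term of (3.2) contribute at most $C(\widehat\Gamma S_2)^{1/2}$.

For $k\ge N$, keep the construction of Step 2 on the light blocks. On the heavy blocks use instead
$$
s_{kl}^2=2^{-l}a_l^2\,8^{N-k}/(n\bar\mu_l),
$$
and put $\psi^k_i=\phi_i(\langle w^k,v_i\rangle)$. By Lemma 3 and (3.3), the heavy blocks contribute to $I(\sigma;Y_k)$ at most
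$$
\sum_{l\text{ heavy}}2^{l-1}\ln(1+8^{k-N}n\bar\mu_l)\le\widehat\Gamma\,(1+3(k-N))\le C2^k .
$$
They contribute at most $R\,8^{(N-k)/2}/\sqrt n$ to $\|\psi^k-\Phi\|_2$, and hence at most $CR\sqrt{\widehat\Gamma/n}$ to (3.2). The light blocks are covered by (3.4) and (3.6). This completes the proof. □

**Remark 2.** Chaining with mutual information is due to Asadi, Abbe and Verdú [1], and chaining through noisy channels to Zhou, Tian and Liu [23]. The dyadic blocks follow Talagrand's treatment of ellipsoids [20]. The bound with $S_2$ is a variant of Mendelson's bound for kernel classes [12].

The new part is the bound with $S_1$. The usual estimate $S_2\le RS_1$ would give $R\,\widehat\Gamma S_1$ where (3.1) has $R\,\widehat\Gamma^{1/2}S_1$. The related small-loss bounds of Srebro, Sridharan and Tewari [15] require a smooth loss.

**Theorem 2.** *Let $\phi:\mathcal Z\times\mathbb R\to\mathbb R$ be measurable and $L$-Lipschitz in its second argument, with $\phi(z,0)=0$. Write $\phi_f(z)=\phi(z,f(x))$. Let $0<n\le m$, $M>0$ and $t\ge1$, and put*
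$$
\gamma=\sqrt{n/m},\qquad\omega(s)=\min\{\gamma|s|,\,s^2/M\}.
$$
*With probability at least $1-e^{-t}$, every $f\in\mathcal H$ satisfies*
$$
(P-P_m)\phi_f\le\frac{P\omega(\phi_f)+\lambda\|f\|_K^2}{16}+C\left\{\beta_m\frac{\Gamma(n)+t^2}n+M\frac{\Gamma(n)+t}m\right\}.
$$

**Proof.** Write $\Gamma=\Gamma(n)$, and set
$$
\Omega(f)=P\omega(\phi_f)+\lambda\|f\|_K^2,\qquad Q(x)=\beta_m\frac{\Gamma+x^2}n+M\frac{\Gamma+x}m .
$$
Fix $x\ge1$ and $s\ge Q(x)$, and let $\mathcal G_s=\{\phi_f:\Omega(f)\le s\}$. If $\Omega(f)\le s$, then
$$
|\phi_f|\le L\kappa\|f\|_K\le R:=\sqrt{m\beta_ms}.
$$
Put $A=R\sqrt{\Gamma/(nm)}$. Then $A\le\sqrt{sQ(x)}$ and $R\sqrt\Gamma/m=\gamma A$.

**Step 1. The Rademacher average.** Split $\phi=\phi'+\phi''$, where $\phi'=T_{\gamma M}(\phi)$ and $\phi''$ is $\phi$ clipped to $[-\gamma M,\gamma M]$. Both parts are $L$-Lipschitz and vanish at zero. Moreover,
$$
\gamma|\phi'|\le\omega(\phi),\qquad(\phi'')^2\le M\omega(\phi).
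$$
Let $U'$ and $U''$ be the Rademacher averages of $\{\phi'_f:\Omega(f)\le s\}$ and $\{\phi''_f:\Omega(f)\le s\}$. Both are finite. By Lemma 4(a),
$$
\mathrm E\sup_{\Omega(f)\le s}P_m|\phi_f'|\le s/\gamma+2U',\qquad\mathrm E\sup_{\Omega(f)\le s}P_m(\phi''_f)^2\le Ms+4\gamma MU''.
$$

Apply Theorem 1 conditionally on the sample, with $v_i=K_{x_i}/\kappa$ and $w=L\kappa f$. Use the bound with $S_1$ for the functions $\phi'(z_i,\cdot/L)$ and the bound with $S_2$ for $\phi''(z_i,\cdot/L)$. Taking expectations and using the Cauchy–Schwarz inequality, Lemma 2 and $\gamma\le1$, we get
$$
U'\le C\sqrt{A(s+2U')}+CA,\qquad U''\le C\sqrt{\frac{M\Gamma}m(s+4U'')}+CA .
$$
Solving these inequalities gives $U'\le C(\sqrt{As}+A)$ and $U''\le C\sqrt{sQ(x)}$. Hence
$$
\mathrm{Rad}(\mathcal G_s)\le U'+U''\le Cs^{3/4}Q(x)^{1/4}.
$$

**Step 2. Concentration.** On $\mathcal G_s$ we have $P\phi_f^2\le(M+R/\gamma)s$. Also $Mx/m\le Q(x)$ and
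$$
\frac{Rx}m\le\frac{Rx}{\gamma m}=\sqrt{s\beta_mx^2/n}\le\sqrt{sQ(x)} .
$$
By Lemma 4(b), there is an absolute constant $C_2\ge1$ such that, with probability at least $1-e^{-x}$,
$$
\sup_{g\in\mathcal G_s}(P-P_m)g\le C_2s^{3/4}Q(x)^{1/4}. \tag{3.9}
$$

**Step 3. Peeling.** For $j\ge1$, take $x_j=t+j$ and $s_j=4^j(64C_2)^4Q(t)$. Since $Q(x_j)\le(1+j)^2Q(t)\le4^jQ(t)$, inequality (3.9) applies to $(x_j,s_j)$, and its right-hand side is at most $s_j/64$. These events hold simultaneously with probability at least $1-\sum_je^{-x_j}\ge1-e^{-t}$.

Given $f$, let $j$ be the first index with $\Omega(f)\le s_j$. Then $s_j\le4\Omega(f)+s_1$, and so $(P-P_m)\phi_f\le\Omega(f)/16+s_1/64$. □

## 4. Bounds of Regularization Error

The estimate of the regularization error in Ref. 5 rests on the finiteness of $\|L_K^{-r/2}f_\rho\|_{L^2}$. We record the standard consequence of this source condition, which shows that our parameter $r$ is the one used there.

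**Theorem 3.** *Let $\mathcal F=\mathcal H$ and $f_\rho=L_K^{r/2}g$, where $0<r\le1$ and $\|g\|_{L^2}\le G$. Then*
$$
D(\lambda)\le(LG+G^2)\lambda^{r/(2-r)} .
$$
*For the logistic loss, $D(\lambda)\le\frac98G^2\lambda^r$.*

**Proof.** Let $f$ be the projection of $f_\rho$ onto the eigenfunctions with $\mu_j\ge\tau$. Then $\|f-f_\rho\|_{L^2}\le G\tau^{r/2}$ and $\|f\|_K^2\le G^2\tau^{r-1}$. Use $Ph_f\le L\|f-f_\rho\|_{L^2}$ and take $\tau=\lambda^{2/(2-r)}$.

For the logistic loss, the conditional risk is stationary at $f_\rho(x)$ and has second derivative at most $1/4$. Hence $Ph_f\le\frac18\|f-f_\rho\|^2_{L^2}$, and we take $\tau=\lambda$. □

## 5. Specifications to Regularization Algorithms

We can now prove the main result.

**Theorem 4.** *Assume* (i) *and* (ii)*, and let the data have quality $(q,\theta,V)$. Let $\lambda>0$, $0<n\le m$, $0<\delta\le1/e$ and $t=\ln(1/\delta)$. With confidence at least $1-\delta$,*
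$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)+\lambda\|f_{\mathbf z}\|_K^2\le2D(\lambda)+C\beta_m\frac{\Gamma(n)+t^2}n+C\varepsilon, \tag{5.1}
$$
*where $C$ is an absolute constant and*
$$
\varepsilon=\left[V\Big(\frac nm\Big)^{1-q/2}\Big(\frac{\Gamma(n)+t}m\Big)^{q-1}\right]^{1/(q-\theta)}.
$$

**Proof.** We may assume $V>0$, since the case $V=0$ follows by letting $V\downarrow0$. Put $B=\beta_m(\Gamma(n)+t^2)/n$, and fix $f_0\in\mathcal F$ with
$$
D_0:=Ph_{f_0}+\lambda\|f_0\|_K^2\le D(\lambda)+B .
$$
We apply Theorem 2 with
$$
\phi(z,s)=\ell(y,f_0(x)+s)-\ell(y,f_0(x)),\qquad M=\frac{m\varepsilon}{\Gamma(n)+t}.
$$
This choice of $M$ gives $V\gamma^{2-q}M^{1-q}=\varepsilon^{1-\theta}$. Note that $\phi_{f_{\mathbf z}-f_0}=h_{f_{\mathbf z}}-h_{f_0}$.

Let $e_1=Ph_{f_{\mathbf z}}$ and $e_0=Ph_{f_0}$. Let $u_1,u_0$ be the corresponding functions from Definition 3. The function $\omega$ is $2\gamma$-Lipschitz. It also satisfies $\omega(s)\le\gamma^{2-q}M^{1-q}|s|^q$, because a minimum is at most a weighted geometric mean. Therefore
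$$
\begin{aligned}
P\omega(h_{f_{\mathbf z}}-h_{f_0})&\le2\gamma(e_1+e_0)+P\omega(u_1-u_0)\\
&\le2(e_1+e_0)+2\varepsilon^{1-\theta}(e_1^\theta+e_0^\theta)\\
&\le4(e_1+e_0+\varepsilon).
\end{aligned}
$$

Let $X=e_1+\lambda\|f_{\mathbf z}\|_K^2$. By (2.1),
$$
X\le D_0+(P-P_m)(h_{f_{\mathbf z}}-h_{f_0}).
$$
Since $\|f_{\mathbf z}-f_0\|_K^2\le2\|f_{\mathbf z}\|_K^2+2\|f_0\|_K^2$, on the event of Theorem 2 we obtain
$$
X\le D_0+\tfrac14(X+D_0+\varepsilon)+C(B+\varepsilon).
$$
Thus $X\le\frac53D_0+C(B+\varepsilon)$, which proves (5.1). □

**Remark 3.** With Lemma 1(a), Theorem 4 becomes the inequality stated in the introduction. For $n=t\le m$ it gives
$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le2D(\lambda)+C\big\{\beta_mt+\mathcal E(f_\rho)\sqrt{t/m}\big\},
$$
which has the form of the optimal bound under uniform stability [13]. Increasing $n$ reduces the coefficient of $\beta_m$, since $\Gamma(n)/n$ decreases to zero for every bounded kernel. The data quality determines how far $n$ can profitably be increased.

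To state the learning rates, define
$$
\eta=\frac r2\min\left\{2-p,\ \frac{2-p(2-q)}{2-q+2p(q-1)+r(1-p)(q-\theta)}\right\}. \tag{5.2}
$$

**Theorem 5.** *Let $0<p<1$ and $0<r\le1$. Suppose that*
$$
\mu_j\le c_1j^{-1/p}\ \ (j\ge1),\qquad D(\lambda)\le c_2\lambda^{r/(2-r)}\ \ (\lambda>0), \tag{5.3}
$$
*and that the data have quality $(q,\theta,V)$. Take $\lambda=m^{-\eta(2-r)/r}$. Then for every $0<\delta\le1/e$, with confidence at least $1-\delta$,*
$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le C'\ln^2(1/\delta)\,m^{-\eta},
$$
*where $C'$ depends only on $p,q,\theta,V,c_1,c_2,L$ and $\kappa$.*

**Proof.** Put
$$
\zeta=1-\frac q2+p(q-1),\qquad\nu=\min\left\{1,\ \frac{q-r(q-\theta)}{2\zeta+r(1-p)(q-\theta)}\right\}\in[0,1].
$$
Direct substitution gives
$$
\eta=\frac r2\big(1+(1-p)\nu\big),\qquad(q-\theta)\eta\le\frac q2-\zeta\nu, \tag{5.4}
$$
with equality in the second relation when $\nu<1$.

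Apply Theorem 4 with $n=m^\nu$. By Lemma 2, $\Gamma(n)+t\le\Gamma(n)+t^2\le C't^2n^p$. Also $(q-1)/(q-\theta)\le1$. Up to a factor $C't^2$, the three terms in (5.1) are therefore at most
$$
\lambda^{r/(2-r)},\qquad\frac{n^{p-1}}{\lambda m},\qquad\big(n^\zeta m^{-q/2}\big)^{1/(q-\theta)} .
$$
By (5.4), each of these is at most $m^{-\eta}$. □

**Example 1 (Regression).** The absolute, pinball, $\epsilon$-insensitive and Huber losses satisfy Lemma 1(b). A finite $q$th moment of the noise gives the exponent (5.2) with $\theta=0$. No bound on $y$ or $f_\rho$, and no density of the noise, is needed.

**Example 2 (SVMs).** By Lemma 1(c), the unclipped SVM has exponent (5.2) with $q=2$ and $\theta=\alpha/(1+\alpha)$. Without a noise condition we take $\theta=0$.

**Example 3 (Logistic regression).** Suppose that $f_\rho=L_K^{s/2}g$ with $0<s\le1$. Lemma 1(d) and Theorem 3 allow $q=2$, $\theta=1$ and $r=2s/(1+s)$. Hence
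$$
\eta=\min\left\{\frac{s(2-p)}{1+s},\ \frac s{s+p}\right\},
$$
even when the log-odds are unbounded. For $s\ge1-p$ this is the familiar least squares exponent $s/(s+p)$.

**Remark 4.** Table 1 compares Theorem 5 with the best earlier exponents known to us for algorithm (2.1).

Table 1. Exponents of the learning rate of $f_{\mathbf z}$.

| Setting | Earlier exponent | Theorem 5 |
|---|---|---|
| Any convex Lipschitz loss | $\frac r2$ [13, 16] | $\frac{r(2-p)}{2+2r(1-p)}$ |
| Example 1 with finite variance | $\frac r2$ [13, 16] | $\min\left\{\frac{r(2-p)}2,\ \frac r{2p+2r(1-p)}\right\}$ |
| Hinge loss with exponent $\theta$ | $\frac r{2-\theta+p\theta}$ [19] | $\min\left\{\frac{r(2-p)}2,\ \frac r{2p+r(1-p)(2-\theta)}\right\}$ |

The improvement is strict in every row for all $0<p<1$ and $0<r<1$. In the last row, this follows from
$$
2p+r(1-p)(2-\theta)<2-\theta+p\theta,\qquad(2-p)(2-\theta+p\theta)\ge(2-p)(1+p)>2 .
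$$

For the $C^\infty$ kernels of Ref. 5, the exponents approach $r/(1+r)$ for a general Lipschitz loss and $\min\{r,1/2\}$ for SVMs without a noise condition. For instance, for SVMs with $r=1/2$, Ref. 5 gives at most $1/6$, Refs. 16 and 19 give $1/4$, and Theorem 5 gives every exponent below $1/2$.

**Remark 5.** For losses that are bounded after clipping, and $q=2$, the *clipped* estimator has exponent
$$
\min\left\{r,\ \frac r{2p+r(1-p)(2-\theta)}\right\}
$$
by Theorem 7.23 of Ref. 18. We do not improve that exponent. Theorem 5 shows that $f_{\mathbf z}$ attains it without clipping whenever it is at most $r(2-p)/2$. Section 6 shows that this threshold is exact for $f_{\mathbf z}$, and that no estimator can pass it once the outputs are not uniformly bounded.

## 6. Lower Bounds

In this section $\ell(y,s)=|y-s|$ and $\mathcal F=\mathcal H$. We first show, by Assouad's method [21], that no algorithm improves on Theorem 5.

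**Theorem 6.** *Let $\mathcal X=\{0,1,2,\dots\}$, with $K(i,j)=1$ if $i=j\ge1$ and $K(i,j)=0$ otherwise. Fix $p,r,q,\theta$ as in Theorem 5. There is $c>0$ with the following property. For every $m\ge2$ and every estimator $\hat f$, some distribution satisfying (5.3) with $c_1=c_2=1$ and having quality $(q,\theta,1)$ gives*
$$
\mathrm{Prob}\{\mathcal E(\hat f)-\mathcal E(f_\rho)\ge c\,m^{-\eta}\}\ge\frac1{16}.
$$

**Proof.** The proof has three steps.

**Step 1. The distributions.** Take $\nu$ and $\zeta$ as in (5.4). Put
$$
n=m^\nu,\qquad d=\lfloor n^p\rfloor\ge n^p/2,\qquad\epsilon=c_0m^{-\eta},
$$
where $c_0>0$ is chosen below. Let $g=\frac14\sqrt{n/m}$ if $\nu<1$, and $g=1$ if $\nu=1$. Put $A=\epsilon n/(gd)$.

For $\tau\in\{\pm1\}^d$, define $\rho_\tau$ as follows. Each point $j\in\{1,\dots,d\}$ has mass $1/n$. Given $x=j$, the output is $A\tau_j$ with probability $(1+g)/2$ and $-A\tau_j$ otherwise. The remaining mass is placed at $(x,y)=(0,0)$.

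Then $f_\rho(j)=A\tau_j$ for $1\le j\le d$, and we take $f_\rho=0$ elsewhere. A prediction $s\in[-A,A]$ at $j$ has conditional excess risk $g|s-A\tau_j|$. In particular, the zero function has excess risk $\epsilon$.

**Step 2. The assumptions.** There are $d$ non-zero eigenvalues, all equal to $1/n\le d^{-1/p}$. So the first condition in (5.3) holds.

Comparison with $f=0$ and $f=f_\rho$ gives
$$
D(\lambda)\le\min\{\epsilon,\lambda dA^2\}\le\big(\lambda dA^2\epsilon^{2/r-2}\big)^{r/(2-r)} .
$$
Since $g^2\ge n/(16m)$, relation (5.4) yields
$$
dA^2\epsilon^{2/r-2}\le32\,\epsilon^{2/r}mn^{1-p}=32c_0^{2/r}.
$$

It remains to check the quality. If $\nu=1$, then $h_f\ge0$ almost surely and $u=0$ works. If $\nu<1$, let $\bar f$ be $f$ clipped to $[-A,A]$ and take $u=h_{\bar f}$. Then
$$
u\le h_f,\qquad|u|\le|\bar f-f_\rho|\le2A,\qquad Pu=gP|\bar f-f_\rho|\in[0,2\epsilon].
$$
Thus $P|h_f-u|\le Ph_f$ and
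$$
P|u|^q\le(2A)^{q-1}g^{-1}(2\epsilon)^{1-\theta}(Ph_f)^\theta .
$$
By $A\le2\epsilon n^{1-p}/g$ and the equality case of (5.4), the coefficient is at most
$$
128\,\epsilon^{q-\theta}m^{q/2}n^{-\zeta}=128c_0^{q-\theta}.
$$
We choose $c_0$ so that $32c_0^{2/r}\le1$ and $128c_0^{q-\theta}\le1$.

**Step 3. Testing.** Suppose that $\tau$ and $\tau'$ differ only in coordinate $j$. Then the total variation distance between $\rho_\tau^m$ and $\rho_{\tau'}^m$ is at most $3/4$. If $\nu=1$, this holds because $j$ is missing from the sample with probability $(1-1/m)^m\ge1/4$. If $\nu<1$, it follows from Pinsker's inequality, since the Kullback–Leibler divergence is
$$
\frac mn\,g\ln\frac{1+g}{1-g}\le\frac{8mg^2}{3n}=\frac16 .
$$

Let $\tau$ be uniformly distributed, and let $N$ count the indices $1\le j\le d$ with $\tau_j\hat f(j)\le0$. Each index is counted with probability at least $\frac12(1-\frac34)=\frac18$. Since $N\le d$, we get $\mathrm{Prob}\{N\ge d/16\}\ge1/16$.

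By convexity of the conditional risk, each counted index contributes at least $gA/n=\epsilon/d$ to the excess risk. Hence some $\rho_\tau$ satisfies the claim with $c=c_0/16$. □

The distributions above need not have uniformly bounded outputs. For algorithm (2.1), the threshold $r(2-p)/2$ persists even for bounded noiseless outputs and under the source condition.

**Proposition 1.** *Let $K$ be the linear kernel on the unit ball of $\ell^2$, and let $0<p<1$ and $0<r\le1$. For every $m\ge4$ there is a distribution with*
$$
y=f_\rho(x)\in[0,1],\qquad\mu_j\le2^{1+1/p}j^{-1/p},\qquad\|L_K^{-r/2}f_\rho\|_{L^2}\le1
$$
*such that, with probability at least $1/8$, for all $\lambda>0$ simultaneously,*
$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\ge\tfrac1{36}\,m^{-r(2-p)/2}.
$$

**Proof.** Let $e_0,e_1,\dots$ be the standard basis. Put
$$
d=\lceil m^p/4\rceil\le\min\{m^p,m/2\},\qquad s=\sqrt d/m,\qquad a=(s/\sqrt2)^r\ge\tfrac13m^{-r(2-p)/2}.
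$$
For $1\le j\le d$, give the point $v_j=(e_0/\sqrt d+e_j)/\sqrt2$ mass $1/m$ and output $0$. Give the point $se_0$ the remaining mass and output $a$.

For $f=\langle w,\cdot\rangle$ we have $\|f\|_{L^2}^2\le(s^2+1/m)\|w\|^2\le2\|w\|^2/m$. The rank of $L_K$ is at most $d+1\le2m^p$. These two facts give the eigenvalue bound.

The target corresponds to $w=(a/s)\big(e_0-d^{-1/2}\sum_{j=1}^de_j\big)$. By Hölder's inequality,
$$
\|L_K^{-r/2}f_\rho\|_{L^2}\le\|f_\rho\|_{L^2}^{1-r}\|f_\rho\|_K^r\le a(\sqrt2/s)^r=1 .
$$

The number of points $v_j$ missing from the sample has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/8$. For every $\lambda$, the representer theorem gives $f_{\mathbf z}=\langle w,\cdot\rangle$ with $w$ in the span of the sampled points. So $f_{\mathbf z}(v_j)=w_0/\sqrt{2d}$ at every missing point. On this event,
$$
\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\ge\frac12|sw_0-a|+\frac{s|w_0|}{8\sqrt2}\ge\frac a{12}.\qquad\square
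$$

## 7. Conclusion

For kernel regularization algorithms, stability and complexity combine multiplicatively. The stability constant is reduced by the factor $\Gamma(n)/n$, and the quality of the data determines the scale $n$. The resulting rates improve the earlier rates for the unmodified algorithm by a power of the sample size. For the absolute loss, they match the minimax lower bound up to constants at fixed confidence, for every admissible $(p,r,q,\theta)$.

Several questions remain. The choice of $\lambda$ in Theorem 5 depends on these exponents, and a data-driven choice would be useful. We have not proved separate lower bounds for the hinge and logistic losses. Losses of superlinear growth, such as the square loss with unbounded predictions, are not covered.
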